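# When Relative Guarantees Are Absolute: A Threshold for Variational Inference in Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field variational inference (VB) and collapsed variational inference (CVB) both bound the log likelihood of a document under latent Dirichlet allocation with given topics. Mukherjee and Blei bounded the gap between the two optimal values from above. We ask how small this gap can be compared with the true error. Fix a symmetric Dirichlet parameter $\alpha$ and consider documents of $m$ words. For $\alpha>1$, we prove that collapsing removes an $\Omega(1/\log m)$ fraction of the error of VB, for every document and any number of topics, and that this order is optimal. For every $\alpha<1$, we construct models with about $m/2$ topics in which the two bounds agree to within $O(1)$ while both are wrong by $\Omega(m)$. The worst-case ratio of the error of VB to one plus the gap is $\Theta(\log m)$ for $\alpha>1$, $m^{1/2+o(1)}$ for $\alpha=1$, and $\Theta(m)$ for $\alpha<1$.

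## 1 Introduction

Topic models such as latent Dirichlet allocation (LDA) [1] are commonly compared by the probability they give to held-out documents. This probability is hard to compute, so it is often replaced by a variational bound. Two standard choices are *mean field variational inference* (VB) [1] and the tighter *collapsed variational inference* (CVB) [2].

Mukherjee and Blei [3] proved that the gap between these bounds is $O(k)$ for sufficiently long documents, where $k$ is the number of topics. They observed that uniform topics attain this order, but for a general document their lower bound on the gap is zero. This leaves two explanations for a small gap. Either VB was already accurate, or CVB has made the same mistake.

Existing bounds on the true error do not separate these explanations. The closest result is due to Zhong, Mukherjee and Sen [4]. For bounded Dirichlet parameters, they show that both methods have error $O(k\log(2+m/k))$ on $m$ words, and they give a matching example. This worst-case bound depends on neither the topics nor the words. Ghorbani, Javadi and Montanari [5] exhibit a failure of mean field inference in a different setting, where the topics are unknown.

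We prove a converse to the guarantee of [3] and find the symmetric priors for which it holds. If the Dirichlet parameter $\alpha$ exceeds one, the gap determines the true error of VB up to a factor $O(\log m)$, uniformly over topic matrices and documents. If $\alpha<1$, the gap can stay bounded while both methods lose a constant per word. At $\alpha=1$ the worst case is intermediate, of order $\sqrt m$ up to a logarithm.

Our proof bounds the likelihood from above by a determinant built from the CVB solution. Two earlier ideas are related. Lacker, Mukherjee and Yeung [6] bound the mean field error of a strongly log-concave density by a quantity evaluated at the optimizer. Barvinok and Rudelson [7] estimate the volume of a polytope by a determinant at its analytic center. We use neither theorem. The value $\alpha=1$, where the prior becomes log-concave, also appears in Sontag and Roy's analysis of the complexity of MAP inference [8].

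## 2 Variational bounds for latent Dirichlet allocation

Fix $k$ topics, Dirichlet parameters $\alpha_1,\dots,\alpha_k$, and a document $\vec x$ of $m$ words that has positive probability. Let $\beta_{ij}$ be the probability of the $i$th word under topic $j$. For an assignment $\vec z$ of words to topics, let $N_j$ count the words in topic $j$. Write $(\alpha)_t=\Gamma(\alpha+t)/\Gamma(\alpha)$. Then $p(\vec x)=Z/(\sum_j\alpha_j)_m$, where

$$Z=\sum_{\vec z}\prod_i\beta_{iz_i}\prod_j(\alpha_j)_{N_j}=\mathbb E\prod_i\sum_j\beta_{ij}g_j \tag{1}$$

and the $g_j$ are independent $\mathrm{Gamma}(\alpha_j,1)$ variables.

**The two approximations** Let $q$ assign words independently, giving word $i$ to topic $j$ with probability $q_{ij}$. Put $\gamma_j=\sum_iq_{ij}$ and $H(q)=\sum_{ij}q_{ij}\log(\beta_{ij}/q_{ij})$. Once VB's Dirichlet factor is optimized, VB and CVB maximize, respectively,

$$\mathcal V(q)=H(q)+\sum_j\log(\alpha_j)_{\gamma_j},\qquad \mathcal C(q)=H(q)+\sum_j\mathbb E_q\log(\alpha_j)_{N_j}.$$

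Jensen's inequality gives $\mathcal V\le\mathcal C\le\log Z$. As in [3], we study exact CVB and global optima. The errors and the gap are

$$\varepsilon_{\rm VB}=\log Z-\max\mathcal V,\qquad \varepsilon_{\rm CVB}=\log Z-\max\mathcal C,\qquad G=\varepsilon_{\rm VB}-\varepsilon_{\rm CVB}.$$

Each error is a relative entropy to the corresponding posterior. The gap $G$ is the quantity $\mathtt{VB}(\vec x)-\mathtt{CVB}(\vec x)$ of [3], and computing it does not require $Z$.

**The CVB solution** As a function of one row of $q$, the objective $\mathcal C$ is an entropy plus an affine term. Every maximizer therefore satisfies

$$q_{ij}=t_i\beta_{ij}w_{ij},\qquad w_{ij}=\exp\mathbb E_q\log(\alpha_j+N_j^{-i}), \tag{2}$$

for some $t_i>0$. Superscripts list the words omitted from a count. In particular, $q_{ij}>0$ whenever $\beta_{ij}>0$.

**Invariances** Rescaling a row of $\beta$ changes neither error. We may therefore use any nonnegative matrix with nonzero rows: take $m$ distinct words, scale the matrix down, and put each topic's remaining mass on an unused word. Errors add over the blocks of a block diagonal matrix. A block with one topic has no error, so we can lengthen any example by padding it with such a block.

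## 3 Absolute performance of VB and CVB

Our main result bounds the true error in terms of the gap.

**Theorem 1.** *Suppose $1\le\alpha_j\le A$ for all $j$, and let $a_*=\min_j\alpha_j-1$. For every number of topics, topic matrix and document,*

$$\varepsilon_{\rm VB}=O\!\left(G\log\Big(2+\frac m{1+G}\Big)+\min\Big\{\frac G{a_*},\sqrt{mG}\Big\}\right). \tag{3}$$

*The implied constant depends only on $A$. If $a_*=0$, the minimum means $\sqrt{mG}$.*

The document need not be long or drawn from the model. The next theorem shows how far such a bound can be improved.

**Theorem 2.** *Fix a symmetric Dirichlet parameter $\alpha$, on which the implied constants may depend. For all sufficiently large $m$, there are models and documents of length $m$ with the following properties.*

*(a) If $\alpha\ge1$, then for any chosen integer $1\le K\le m$, we have $G\le4K$ and $\varepsilon_{\rm VB}\ge\frac K2\log\frac mK-O(K)$.*

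*(b) If $\alpha=1$, then $G=O(\log m)$ and $\varepsilon_{\rm CVB}=\Omega(\sqrt m)$.*

*(c) If $\alpha<1$, then $G=O(1)$ and $\varepsilon_{\rm CVB}=\Omega(m)$. Moreover, one topic has expected count $\Omega(m)$ under the posterior and $O(1)$ under both variational solutions.*

*For $\alpha\le1$, every model and document satisfies $\varepsilon_{\rm CVB}\le m\log(4/\alpha)$.*

In (b) and (c) the number of topics grows with $m$, as it must by [4]. Together, the theorems give two corollaries.

**Corollary 1.** *Fix a symmetric parameter $\alpha$. Let $R_\alpha(m)$ be the supremum of $\varepsilon_{\rm VB}/(1+G)$ over all numbers of topics, topic matrices and documents of length $m$. Then*

$$R_\alpha(m)=\begin{cases}\Theta(\log m),&\alpha>1,\\ \Omega(\sqrt m/\log m)\text{ and }O(\sqrt m),&\alpha=1,\\ \Theta(m),&\alpha<1.\end{cases}$$

*For $\alpha>1$ and $m\ge2$, every document satisfies $G=\Omega(\varepsilon_{\rm VB}/\log m)$.*

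**Corollary 2.** *Fix a symmetric parameter $\alpha$. The implication $G/m\to0\Rightarrow\varepsilon_{\rm VB}/m\to0$ holds for all sequences of models and documents if and only if $\alpha\ge1$.*

### 3.1 Proof of Theorem 1

We measure how far the CVB solution is from a deterministic assignment. Lemmas 1 and 2 show that the gap controls this distance. Lemmas 3 and 4 show that the distance controls the error. Implied constants in this subsection depend only on $A$.

We drop the index $j$ when discussing one topic. For a column $p\in[0,1]^m$, let $N$ be a sum of independent $\mathrm{Bernoulli}(p_i)$ variables, and set

$$a=\alpha-1,\qquad \gamma=\sum_ip_i,\qquad s=\alpha+\gamma .$$

We often use the identity

$$\sum_ip_i\,\mathbb EF(N^{-i}+1)=\mathbb E[NF(N)], \tag{4}$$

where $NF(N)$ means zero at $N=0$.

**Lemma 1.** *Let $\alpha\ge1$ and $f(p)=-\sum_ip_i\log p_i+\mathbb E\log(\alpha)_N$. For every direction $\xi$ supported on the positive coordinates of $p$,*

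$$-\xi^\top\nabla^2f(p)\,\xi\ge\frac1{3s}\sum_i\frac{\xi_i^2}{p_i}.$$

*Proof.* The diagonal entries of the Hessian are $-1/p_i$. The others are $c_{il}=\mathbb E\log(1+1/(\alpha+N^{-il}))$. For $y\ge1$,

$$\log(1+1/y)\le\frac1{\sqrt{y(y+1)}}\le\frac1{y+1/3}.$$

Hence (4) and Jensen's inequality give

$$\sum_{l\ne i}p_lc_{il}\le\mathbb E\frac{N^{-i}}{N^{-i}+1/3}\le\frac\gamma{\gamma+1/3}\le1-\frac1{3s}.$$

Now apply $2\xi_i\xi_l\le\xi_i^2p_l/p_i+\xi_l^2p_i/p_l$ to the off-diagonal terms. ∎

For the rest of this subsection, $q$ maximizes $\mathcal C$. For each column of $q$, define

$$\eta_i=\min(q_i,1-q_i),\qquad d=\frac{\|\eta\|_1}s,\qquad \kappa=d^2+\frac{\|\eta\|_2^2}s.$$

Note that $d\le1$ and $\kappa\le3/2$.

**Lemma 2.** $\sum_j\kappa_j\le48G$.

*Proof.* Let $\phi$ maximize $\mathcal V$, and write

$$G=[\mathcal C(q)-\mathcal C(\phi)]+[\mathcal C(\phi)-\mathcal V(\phi)].$$

By (2), the derivative of $\mathcal C$ at $q$ toward $\phi$ vanishes. Taylor's formula with integral remainder therefore splits the first bracket into one term per topic. The second bracket splits by definition. Let $G_j$ be the sum of the two terms for topic $j$.

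Fix a topic. Let $\xi$ be its column of $\phi-q$, and put $D=\|\xi\|_1$. Unprimed quantities refer to $q$ and primed ones to $\phi$. Along the segment from $q$ to $\phi$, the value of $\alpha+\sum_ip_i$ is at most $s+D$. By Lemma 1 and Cauchy–Schwarz, the first term is at least

$$\frac1{6(s+D)}\max\Big\{\frac{D^2}{s+D},\|\xi\|_2^2\Big\}.$$

For the second term, let $R=\alpha+N$ under $\phi$, and put $X=R-s'$ and $v=\mathbb EX^2$. The function $\log\Gamma(y)-y\log y$ is convex. Also, $y\log y-y+1\ge3(y-1)^2/(2y+4)$, the elementary inequality behind Pinsker's inequality. Thus

$$\mathbb E\log\Gamma(R)-\log\Gamma(s')\ge\mathbb E\Big[R\log\frac R{s'}\Big]\ge\frac32\,\mathbb E\frac{X^2}{3s'+X}\ge\frac{3v}{2(3s'+1)}.$$

The last step uses Cauchy–Schwarz and $\mathbb EX^3\le v$. Since $v\ge\|\eta'\|_1/2$ and $1\le s'\le s+D$, we obtain

$$G_j\ge\frac1{6(s+D)}\left(\|\eta'\|_1+\max\Big\{\frac{D^2}{s+D},\|\xi\|_2^2\Big\}\right).$$

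If $D\ge s$, then $G_j\ge1/24\ge\kappa/36$. If $D<s$, we use $|\eta_i-\eta_i'|\le|\xi_i|$. Together with $\|\eta\|_1\le s$ and $\eta_i'\le1/2$, this gives

$$\|\eta\|_1^2\le2s\|\eta'\|_1+D^2,\qquad \|\eta\|_2^2\le\|\eta'\|_1+2\|\xi\|_2^2.$$

Hence $\kappa\le3\|\eta'\|_1/s+D^2/s^2+2\|\xi\|_2^2/s\le48G_j$. ∎

We next bound $Z$ from above. For any column $p$, define

$$w_i=\exp\mathbb E\log(\alpha+N^{-i}),\qquad b_i=p_i/w_i,\qquad \rho=1-\sum_ib_i.$$

Jensen's inequality and (4) give $\sum_ib_i\le\mathbb E[N/(a+N)]$. Because $a\ge0$, it follows that $\rho\ge0$. When $a>0$, we get the stronger bounds

$$\rho\ge a\,\mathbb E\frac1{a+N}\ge a\,e^{-\mathbb E\log(a+N)}\ge\frac as. \tag{5}$$

Let $I_j=\{i:q_{ij}>1/2\}$ and $n_j=|I_j|$. These sets are disjoint. Define $U(t)=\log(\alpha)_t-t\log(a+t)+t$, with $U(0)=0$, and put

$$\zeta=\sum_{i\notin I}b_i,\qquad \Delta=U(n)-\mathbb EU(N)+a\log\frac a{(a+n)\rho}-\log(1-\zeta). \tag{6}$$

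The third term of $\Delta$ is omitted when $a=0$. A subscript $j$ means evaluation at column $j$ of $q$.

**Lemma 3.** *Let $B$ be a set of $K$ topics such that $\zeta_j\le1/4$ for all $j\notin B$. Then*

$$\varepsilon_{\rm CVB}\le\sum_{j\notin B}(\Delta_j+2\zeta_j^2)+K\log\big(4e(A+m/K)\big),$$

*where the last term is zero if $K=0$.*

*Proof.* By (2), we may rescale the rows so that $\beta_{ij}=b_{ij}$. Then (4) gives $H(q)=-\sum_j\mathbb E[N_j\log(a_j+N_j)]$, so

$$\varepsilon_{\rm CVB}=\log(e^mZ)-\sum_j\mathbb EU_j(N_j). \tag{7}$$

Put $L_i=\sum_jb_{ij}g_j$. Since $\sum_jg_j=\sum_j\rho_jg_j+\sum_iL_i$, equation (1) becomes

$$e^mZ=\int_{\mathbb R_+^k}\prod_j\frac{g_j^{a_j}e^{-\rho_jg_j}}{\Gamma(\alpha_j)}\prod_iL_ie^{1-L_i}\,dg. \tag{8}$$

Below, any power with exponent zero equals one.

*Topics in $B$.* After normalization, the integrand is a mixture over $\vec z$ of products of $\mathrm{Gamma}(\alpha_j+N_j,1)$ densities. Under this mixture, $\sum_{j\in B}g_j$ has mean at most $m+KA$. For $K\ge1$, restrict this sum to be at most $2(m+KA)$. By Markov's inequality, we lose at most a factor of two. Twice the volume of the resulting simplex is

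$$\frac{2\,(2(m+KA))^K}{K!}\le\big(4e(A+m/K)\big)^K.$$

For each $j\in B$, we also have

$$\frac{g^ae^{-\rho g}}{\Gamma(\alpha)}\le\frac{(a/(e\rho))^a}{\Gamma(\alpha)}\le e^{\mathbb EU(N)}.$$

The second step follows from (5) and $\Gamma(y+1)\ge(y/e)^y$, applied at $y=a+N$. These factors cancel the terms of (7) that belong to $B$.

*Topics outside $B$.* Put $r=a+n$ and $y=\rho g+\sum_{i\in I}L_i$. The weighted arithmetic–geometric mean inequality gives $(\rho g/a)^a\prod_{i\in I}L_i\le(y/r)^r$. The factors of (8) belonging to this topic and the words in $I$ therefore have product at most

$$\frac{(a/\rho)^a\,e^n}{\Gamma(\alpha)}\Big(\frac yr\Big)^re^{-y}.$$

The integral of this expression over $y\ge0$ is $e^{U(n)}(a/(r\rho))^a$. For each word not yet used, bound $L_ie^{1-L_i}$ by one.

*The change of variables.* With the coordinates in $B$ fixed, the map $(g_j)_{j\notin B}\mapsto(y_j)_{j\notin B}$ is affine and takes nonnegative values. Its matrix is

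$$P_{jl}=\rho_j\mathbf 1\{j=l\}+\sum_{i\in I_j}b_{il}.$$

We have $P_{ll}=1-\zeta_l$. Since the sets $I_j$ are disjoint, the other entries of column $l$ sum to at most $\zeta_l$. Thus $P=(\mathrm{Id}+J)\,\mathrm{diag}(1-\zeta_l)$, where $J$ is nonnegative, has zero diagonal, and has column sums at most $4\zeta_l/3\le1/3$.

The eigenvalues $\lambda$ of $J$ sum to zero and have modulus at most $1/3$. Schur's inequality gives $\sum|\lambda|^2\le\|J\|_F^2\le2\sum_l\zeta_l^2$. Since $\log|1+\lambda|\ge\operatorname{Re}\lambda-|\lambda|^2$ on this disc,

$$-\log|\det P|\le\sum_{l\notin B}\big(-\log(1-\zeta_l)+2\zeta_l^2\big).$$

Change variables, enlarge the range of $y$ to the whole orthant, and substitute the resulting bound on (8) into (7). ∎

The last lemma shows that, when $a>0$, this upper bound agrees with CVB to first order around a deterministic assignment.

**Lemma 4.** *There is $d_0\in(0,1/2]$, depending only on $A$, such that every topic with $d\le d_0$ has $\zeta\le1/4$, $\zeta=O(d)$ and $\Delta=O(d)$. For such a topic, $\Delta=O(\kappa+d^2/a)$ if $a>0$, and $\Delta=O(\kappa)$ if $n=0$.*

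*Proof.* Keep $I$ fixed and regard (6) as a function of $p$. We work on the segment from the indicator vector $p^0$ of $I$ to the column of $q$. Coordinate $i$ moves by $\eta_i$, and $s$ stays within a factor of two of its final value.

*Moments.* Let $R$ be $\alpha+N$ with at most three words omitted. Then $R\ge1$, $|\mathbb ER-s|\le3$ and $\operatorname{Var}R\le s$. Chernoff's bound gives $\Pr(R<s/2)=O(e^{-s/8})$. Expanding to second order about $s$ on the event $R\ge s/2$ yields

$$\mathbb E\log R=\log s+O(s^{-1}),\qquad \mathbb ER^{-\nu}=s^{-\nu}+O(s^{-\nu-1})\quad(\nu=1,2,3). \tag{9}$$

The function $\log w_i$ is multilinear in $p$ and does not involve $p_i$. For distinct $i,l,l'$, equation (9) gives

$$\partial_l\log w_i=\mathbb E\log\Big(1+\frac1{\alpha+N^{-il}}\Big)=s^{-1}+O(s^{-2}),$$

$$\partial_l\partial_{l'}\log w_i=\mathbb E\log\Big(1-\frac1{(\alpha+N^{-ill'}+1)^2}\Big)=-s^{-2}+O(s^{-3}).$$

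Put $\mu_i=\log(s/w_i)$, which is $O(s^{-1})$ by (9). The leading terms above cancel against the derivatives of $\log s$, leaving

$$\partial_l\mu_i=\begin{cases}O(s^{-2}),&l\ne i,\\ O(s^{-1}),&l=i,\end{cases}\qquad \partial_l\partial_{l'}\mu_i=\begin{cases}O(s^{-3}),&i,l,l'\text{ distinct},\\ O(s^{-2}),&\text{otherwise}.\end{cases} \tag{10}$$

Since $1/w_i=O(1/s)$, we have $\zeta=O(d)$ along the segment. Choose $d_0$ so that $\zeta\le1/4$ there.

*Derivatives.* Call $F$ *tame* if, on the segment,

$$\partial_lF=O(s^{-1}),\qquad \partial_l^2F=O(s^{-1}),\qquad \partial_l\partial_{l'}F=O(s^{-2})\quad(l\ne l').$$

Put $\sigma=s\rho$. We have

$$\sigma=\alpha-\sum_ip_i(e^{\mu_i}-1),\qquad \zeta=s^{-1}\sum_{i\notin I}p_ie^{\mu_i}.$$

The product rule, (10) and $\sum_ip_i\le s$ show that $\sigma$ and $\zeta$ are tame. So are $\log(1-\zeta)$ and $\log s$.

Next, $U(t+1)-U(t)=1-u(t)$, where $u(t)=t\log(1+1/(a+t))$ and $u(0)=0$. The first and second differences of $U$ are therefore $O((1+t)^{-1})$ and $O((1+t)^{-2})$. By (9), $\mathbb EU(N)$ is tame.

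It follows that $\Delta$ is a tame function minus $a\log\sigma$, with the latter term absent if $a=0$. By (5), $\sigma\ge a$. Hence $\partial_l\Delta=O(s^{-1})$, and the second derivatives of $\Delta$ obey the tame bounds apart from an extra term $a\,\partial_l\sigma\,\partial_{l'}\sigma/\sigma^2$.

*The starting point.* Let $r=a+n$. At $p^0$, we have $w_i=r$ for $i\in I$ and $w_i=r+1$ for $i\notin I$. Also $\zeta=0$, and $\rho=a/r$ when $a>0$. Thus $\Delta(p^0)=0$, and the gradient bound gives $\Delta=O(d)$ at the other endpoint.

If $a>0$, then at $p^0$ we have $\partial_l\Delta=-\partial_l\mathbb EU(N)-r\,\partial_l\rho+\partial_l\zeta$. The three derivatives are:

| | $\partial_l\mathbb EU(N)$ | $r\,\partial_l\rho$ | $\partial_l\zeta$ |
|---|---|---|---|
| $l\in I$ | $1-u(n-1)$ | $u(n-1)-1$ | $0$ |
| $l\notin I$ | $1-u(n)$ | $u(n)-r/(r+1)$ | $1/(r+1)$ |

In both rows $\partial_l\Delta=0$. The gradient also vanishes when $a=n=0$, since then $\partial_l\mathbb EU(N)=\partial_l\zeta=1$.

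In these cases Taylor's theorem gives $\Delta=O(\kappa+d^2\sup a/\sigma^2)$, with the supremum taken over the segment. If $a>0$, then $a/\sigma^2\le1/a$. If $n=0$, then $\sigma=s(1-\zeta)\ge3/4$. ∎

*Proof of Theorem 1.* Let $\bar\kappa=\sum_j\kappa_j$, and apply Lemma 3 with $B=\{j:d_j>d_0\}$. This set has $K\le\bar\kappa/d_0^2$ elements.

The function $\Phi(x)=x\log(2+m/(1+x))$ is increasing, and $\Phi(cx)\le c\,\Phi(x)$ for $c\ge1$. The last term in Lemma 3 is therefore $O(\Phi(K))=O(\Phi(\bar\kappa))$.

By Lemma 4, the terms $\zeta_j^2$ and the topics with $n_j=0$ contribute $O(\bar\kappa)$. At most $m$ topics have $n_j\ge1$. By Cauchy–Schwarz, their terms $\Delta_j=O(d_j)$ sum to $O(\sqrt{m\bar\kappa})$. If $a_*>0$, they also sum to $O(\bar\kappa+\bar\kappa/a_*)$. Hence

$$\varepsilon_{\rm CVB}=O\big(\Phi(\bar\kappa)+\min\{\bar\kappa/a_*,\sqrt{m\bar\kappa}\}\big). \tag{11}$$

Lemma 2 and $\varepsilon_{\rm VB}=G+\varepsilon_{\rm CVB}$ now give (3). ∎

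## 4 Extremal examples

We now prove Theorem 2. The prior is symmetric, constants may depend on $\alpha$, and examples are padded to length $m$ as in Section 2.

**Duplicated topics** Part (a) uses identical topics, the example also considered in [3, 4]. Take $n$ words and two topics with $\beta_{ij}=1$. Then $Z=(2\alpha)_n$, and concavity gives $H(q)\le\sum_j\gamma_j\log(n/\gamma_j)$. Uniformly in $t\ge0$, Stirling's formula gives

$$\log(\alpha)_t=t\log t-t+(\alpha-\tfrac12)\log(1+t)+O(1).$$

Therefore $\max\mathcal V\le n\log n-n+(2\alpha-1)\log(1+n)+O(1)$. Comparing with $\log Z$, we get $\varepsilon_{\rm VB}\ge\frac12\log n-O(1)$.

At the CVB solution, $G\le\mathcal C(q)-\mathcal V(q)$. Since $(\log\Gamma)''(y)\le2/y$ for $y\ge1$, each topic contributes at most $2\,\mathbb E[R\log(R/s)]\le2\operatorname{Var}(R)/s\le2$, where $R=\alpha+N$. Thus $G\le4$. Taking $K$ disjoint copies with $n=\lfloor m/K\rfloor$ proves (a).

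**A shared topic** Parts (b) and (c) use $K$ private topics and one shared topic, numbered $0$. Each private topic owns $n$ words. A word has weight $1$ under its owner, weight $h$ under the shared topic, and weight $0$ elsewhere. Assigning every word to its owner shows that

$$\max\mathcal V\ge\log Z_0,\qquad Z_0=\big((\alpha)_n\big)^K. \tag{12}$$

For a subset $S$ of one private topic's words, thought of as given to the shared topic, define

$$W_y(S)=y^{|S|}\frac{(\alpha)_{n-|S|}}{(\alpha)_n},\qquad T(y)=\log\sum_SW_y(S).$$

By (1), $Z/Z_0=\mathbb E\,e^{KT(hg_0)}$. Since $T$ is increasing, every $y>0$ satisfies

$$\log(Z/Z_0)\ge KT(y)+\log\Pr(g_0\ge y/h). \tag{13}$$

Let $M(y)$ be the mean field approximation to $T(y)$. It is the maximum of $\mathbb E\log W_y(S)$ plus the entropy of $S$, over random sets $S$ that include words independently. The next lemma shows that CVB is governed by $M$ in place of $T$.

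**Lemma 5.** *For every $\omega\in(0,1)$ and every $q$ with $\gamma_0>0$,*

$$\mathcal C(q)-\log Z_0\le KM(h\gamma_0/\omega)-\gamma_0-\alpha\log(1-\omega).$$

*Proof.* We use the classical comparison of Bernoulli sums with Poisson variables (compare [9] and [3, Lemma 2]). A convex function $F$ satisfies $F(t)\ge F(0)+t(F(1)-F(0))$ at every nonnegative integer $t$. Replacing a Bernoulli summand by a Poisson variable of the same mean can therefore only increase the expectation of a convex function of the sum. With $Y\sim\mathrm{Poisson}(\gamma_0)$, we obtain

$$\mathbb E\log(\alpha)_{N_0}\le\mathbb E\log(\alpha)_Y\le\gamma_0\log(\gamma_0/\omega)-\gamma_0-\alpha\log(1-\omega).$$

The second inequality says that the relative entropy from the law of $Y$ to the negative binomial law $(\alpha)_t\,\omega^t(1-\omega)^\alpha/t!$ is nonnegative.

Substitute this bound into $\mathcal C(q)$. The term $\gamma_0\log(\gamma_0/\omega)$ changes the shared weight from $h$ to $h\gamma_0/\omega$, and the objective separates over the private topics. ∎

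If $\gamma_0=0$, then $\mathcal C(q)\le\log Z_0$, so this case satisfies the upper bounds below as well.

**Sparse priors** Let $\alpha<1$, $n=2$ and $K=\lfloor m/2\rfloor$. Then

$$T(y)=\log\Big(1+\frac{2y}{\alpha+1}+\frac{y^2}{\alpha(\alpha+1)}\Big),\qquad T''(0)=\frac{2(1-\alpha)}{\alpha(\alpha+1)^2}>0.$$

Put $\lambda_T=\sup_{y>0}T(y)/y$ and $\lambda_M=\sup_{y>0}M(y)/y\ge0$. We claim that $\lambda_M<\lambda_T$.

Because $T''(0)>0$, we have $\lambda_T>T'(0)$. The ratio $T(y)/y$ tends to $T'(0)$ at zero and to $0$ at infinity. Outside some compact subinterval of $(0,\infty)$, it is therefore bounded away from $\lambda_T$, and so is $M(y)/y$. For every $y>0$, the weights $W_y$ are not of product form, because $\alpha(\alpha+1)\ne(\alpha+1)^2$. Hence $M(y)<T(y)$. Continuity on the compact interval proves the claim.

Choose $\lambda\in(\lambda_M,\lambda_T)$ and $\omega\in(\lambda_M/\lambda,1)$, and set $h=1/(\lambda K)$. Lemma 5 gives

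$$\mathcal C(q)-\log Z_0\le-\Big(1-\frac{\lambda_M}{\lambda\omega}\Big)\gamma_0-\alpha\log(1-\omega).$$

With (12), this proves $G=O(1)$. Both variational solutions have $\mathcal C\ge\log Z_0$, so both have $\gamma_0=O(1)$.

Now fix $y$ with $T(y)>\lambda y$. The Gamma tail satisfies $\log\Pr(g_0\ge t)\ge-t-O(\log(2+t))$. By (13),

$$\log(Z/Z_0)\ge K(T(y)-\lambda y)-O(\log K)=\Omega(m).$$

Thus $\varepsilon_{\rm CVB}=\Omega(m)$.

To bound the posterior count, replace $h$ by $1/(2\lambda_TK)$ and call the new normalizer $Z'$. Then $Z'/Z_0\le\mathbb Ee^{g_0/2}=2^\alpha$. By Jensen's inequality under the original posterior,

$$\frac{Z'}Z=\mathbb E\Big[\Big(\frac\lambda{2\lambda_T}\Big)^{N_0}\,\Big|\,\vec x\Big]\ge\Big(\frac\lambda{2\lambda_T}\Big)^{\mathbb E[N_0\mid\vec x]}.$$

The left side is $e^{-\Omega(m)}$, so $\mathbb E[N_0\mid\vec x]=\Omega(m)$. This proves (c).

**The uniform prior** Let $\alpha=1$, and choose

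$$n=\lceil\log m\rceil,\quad K=\lfloor m/n\rfloor,\quad \tau=m^{-1/2},\quad h=e^\tau/K,\quad \omega=e^{-\tau}.$$

Suppose word $i$ stays with its owner with probability $p_i$, and let $X=\sum_{i=1}^n(1-p_i)$. At the all-ones vector, the function $f$ of Lemma 1 equals $\log n!$ and has partial derivatives $\log n-1$. Since $s\le2n$, Lemma 1 gives

$$f(p)-\log n!\le X(1-\log n)-\frac{X^2}{12n^2}.$$

The objective defining $M(y)$ is $f(p)-\log n!+\sum_i(1-p_i)\log\frac y{1-p_i}$. Its last sum is at most $X\log(yn/X)$. Therefore

$$M(y)\le\sup_{X\ge0}\Big[X+X\log\frac yX-\frac{X^2}{12n^2}\Big]\le e^{-2\tau}y+12\tau^2n^2,$$

where we used $X+X\log(y/X)\le e^{-2\tau}y+2\tau X$. Lemma 5 and (12) now give

$$G\le\max\mathcal C-\log Z_0\le12\tau^2Kn^2-\log(1-e^{-\tau})=O(\log m).$$

For the true likelihood, $T(y)=\log\sum_{t\le n}y^t/t!$. Take $y=n/e^2$. A Poisson variable with mean $y$ exceeds $n$ with probability at most $y^n/n!\le e^{-n}\le1/m$. Hence $T(y)\ge y-2/m$, and (13) yields

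$$\log(Z/Z_0)\ge K\big((1-e^{-\tau})y-2/m\big)=\Omega(\sqrt m).$$

This proves (b).

**A universal upper bound** It remains to prove the last statement of Theorem 2. For $\alpha=1$, we have $U\ge0$, so (7) gives $\varepsilon_{\rm CVB}\le\log(e^mZ)$ under the normalization $\beta_{ij}=b_{ij}$. Since $w_{ij}\ge1$, we also have $1-\rho_j\le\min(1,\gamma_j)$. Using $eL\le2e^{L/2}$, and $(1-t/2)^{-1}\le2^t$ on $[0,1]$, we obtain

$$e^mZ\le2^m\prod_j\Big(1-\frac{1-\rho_j}2\Big)^{-1}\le2^m\prod_j2^{\gamma_j}=4^m.$$

For $\alpha<1$, the inequalities $\alpha^t\,t!\le(\alpha)_t\le t!$ hold for all integers $t\ge0$. The error thus exceeds its value at $\alpha=1$ by at most $m\log(1/\alpha)$. ∎

## 5 Conclusion

For symmetric priors, whether agreement between VB and CVB implies accuracy is decided at $\alpha=1$. Above this value, the gap between the two bounds determines the error of VB up to a logarithmic factor on every document. Inequality (11) gives a guarantee from the CVB solution alone. Below it, both methods can overlook the same topic even though it accounts for a constant fraction of the document. Under a sparse prior, a small gap by itself is therefore no guarantee that either bound is close to the held-out log likelihood.

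We have not made the constant in Theorem 1 explicit, and a logarithmic factor separates our bounds at $\alpha=1$. Our examples are also worst cases. It remains to learn whether the same shared failure occurs for topics fitted to real corpora.
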